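# Adaptive Influence Maximization with Exact Deadlines: Real-Time Feedback Is Worth at Most a Factor O(√log k)

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies seeding policies that act while a cascade is still running and are rewarded for early activations. We consider discrete-time cascades with independent activation attempts, whose success probabilities may depend arbitrarily on how long the sender has been active. These include the standard independent cascade model, repeated attempts, and attempts that weaken after each failure.

Take any policy that seeds in at most $r$ rounds and observes only the attempts of nodes that are already active. We prove that drawing its seeds independently in advance preserves, up to a factor $O(\sqrt{\log r})$, the probability of reaching each node by each deadline. No extra time is needed, and the factor depends on neither the network nor the horizon. Hence, with $k$ seeds, the adaptivity gap is $O(\sqrt{\log k})$ for cumulative, discounted and deadline utilities. With one seed at each of $k$ prescribed times, the myopic adaptive greedy policy is an $\Omega(1/\sqrt{\log k})$-approximation of the optimal policy.

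## 1 Introduction

A viral marketing campaign unfolds over time. The advertiser gives a product to a few customers, watches it spread, and chooses further customers before the earlier cascades have ended. Time also enters the revenue: a subscriber gained early pays for longer, and a voter reached after the election is worth nothing. We ask how much the advertiser can gain by watching, and whether a simple policy comes close to the best one.

Kempe et al. (2003) introduced the independent cascade (IC) model to influence maximization (IM). They showed that the expected spread is submodular, so greedy selection is a $(1-1/e)$-approximation among seed sets fixed in advance. This remains true with delays and deadlines (Chen et al., 2012). Golovin and Krause (2011) obtained the same ratio among adaptive policies under *full-adoption feedback*, where each cascade ends before the next seed is chosen.

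The *adaptivity gap* is the ratio between the best adaptive and the best non-adaptive value. The known upper bounds concern the final number of active nodes. When only the arcs leaving the seeds are observed, the gap is constant (Peng and Chen, 2019). Under full-adoption feedback on $n$ nodes, D'Angelo et al. (2023) proved the bound $\lceil n^{1/3}\rceil$. Recently, de Azevedo and Hennebelle (2026) obtained $O(\log n/\log\log n)$ for directed graphs, $5\sqrt k$ for undirected graphs with $k$ seeds, and a lower bound of $(3+\sqrt5)/2$.

Less is known when the policy cannot wait. Yuan and Tang (2017) and Tong and Wang (2019) study partial feedback without a deadline, with guarantees that depend on the information forgone. With a deadline, adaptive submodularity fails (Vaswani and Lakshmanan, 2016). Tong et al. (2020) introduced the adaptivity gap of that problem and gave only a lower bound.

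Salha et al. (2017) proposed seeding one node per step under *myopic feedback*, where the cascade advances one observed step between seeds. Their utility is the cumulative number of active nodes. Their analysis requires active nodes to retry forever with the same probability. They showed that it breaks down under the standard IC model, and left probabilities that decay after each failure as future work.

**Our contribution.** We give one guarantee for all these cascades. If attempts are independent and a real-time policy uses at most $r$ rounds, then independent sampling of its seeds loses at most a factor $81\sqrt{\ln(r+2)}$, for every node and every deadline (Theorem 1). This has three consequences.

- The adaptivity gap with $k$ seeds is $O(\sqrt{\log k})$ whenever each node pays a nonnegative, nonincreasing function of its activation time. The seeds and their times may be subject to any matroid constraint. We know of no earlier upper bound for the deadline problem of Tong et al.
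- The myopic adaptive greedy policy is an $\Omega(1/\sqrt{\log k})$-approximation under the standard IC model and under every decay rule.
- The special case of full-adoption feedback improves asymptotically on both general upper bounds of de Azevedo and Hennebelle.

We do not prove that the factor must grow with $k$. We also point out that the ratio $1-1/e$ stated by Salha et al. is incorrect: in their model the exact ratio of the greedy policy is $1/2$ (Lemma 7).

The proof lets the seeds of the policy race against a non-adaptive rival on an independent realization. It then merges the two realizations, one arc at a time, going backwards from the target. The cost of merging is controlled by the near misses that the policy has seen, and we bound these by the entropy of the first successful round.

Several ingredients have precedents. Independent sampling of a policy's choices is used by Asadpour and Nazerzadeh (2016) and by de Azevedo and Hennebelle. Backward exploration underlies the algorithm of Borgs et al. (2014). Independent realizations are combined by O'Donnell et al. (2005), Peng and Chen (2019) and Gladkov (2024). Bounding a sum of squares by the entropy of a posterior follows the pattern of Russo and Van Roy (2016).

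## 2 Preliminaries

**Diffusion model.** A network is a finite directed multigraph $\mathcal G=(\mathcal V,\mathcal E)$. Each arc $a$ has an integer length $\ell_a\ge1$ and a probability $p_a$. In a *realization* $\phi$, each arc $a$ is independently *live* with probability $p_a$ and *dead* otherwise. Let $d_\phi(v,y)$ be the length of a shortest live path from $v$ to $y$.

Given a horizon $T$, a *seed* is a pair $(v,t)\in\mathcal V\times\{1,\dots,T\}$, and a *schedule* is a set $S$ of seeds. Node $y$ becomes active at time
$$A_S(y;\phi)=\min_{(v,t)\in S}\big(t+d_\phi(v,y)\big).$$

Suppose that an active node $u$ tries to influence $v$ at every step, and that its $j$-th attempt succeeds with probability $p_{uv}(j)$. We represent this attempt by an arc from $u$ to $v$ of length $j$. For $p_{uv}(j)=p_{uv}\gamma^{j-1}$, the case $\gamma=0$ is the standard IC model, $\gamma=1$ is the *modified IC model* of Salha et al., and $0<\gamma<1$ is the decaying model that they left open.

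**Utility function.** A utility is *time-critical* if
$$f(S,\phi)=\sum_{z\in\mathcal V}\sum_{D=1}^{T}c_{z,D}\,\mathbf 1[A_S(z;\phi)\le D],\qquad c_{z,D}\ge0 .$$
Equivalently, each node pays a nonincreasing function of its activation time that vanishes after $T$. Taking all $c_{z,D}=1$ gives the cumulative utility. Keeping only $D=T$ gives the deadline utility. For each $\phi$, the function $f(\cdot,\phi)$ is monotone and submodular. We write $f_{avg}$ for the expected utility of a schedule or a policy.

**Policies.** At each time $t$, a policy may plant a batch of seeds of the form $(v,t)$. A step with a nonempty batch is a *round*.

**Definition 1.** An arc is *exposed* at time $t$ if the seeds planted before $t$ activate its tail by time $t$. A policy is *real-time* if each decision depends only on private randomness and on the states of the arcs exposed at that time.

The exposed arcs determine the outcomes of all attempts made so far. Every policy with myopic feedback is therefore real-time. The times of the rounds may be chosen adaptively.

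For round $i$, let $t_i$ be its time, $S_i$ its batch, and $Q_i$ the set of arcs exposed at time $t_i$. The *partial realization* $\psi_i$ records the private randomness and everything seen and done up to the choice of $S_i$. Changing arcs outside $Q_i$ does not change $\psi_i$. Given $\psi_i$, these arcs are therefore independent with their original probabilities. Since there are finitely many deterministic policies, we may assume that the private randomness takes finitely many values.

**Definition 2.** Let $x_s$ be the probability that a policy $\pi$ plants the seed $s$. The *independent rounding* of $\pi$ is the random schedule $N$ that contains each $s$ with probability $x_s$, independently of the other seeds and of the realization.

## 3 Real-Time Feedback through Backward Exploration

Throughout this section we fix a real-time policy $\pi$ with at most $r$ rounds, its independent rounding $N$, a node $z$ and a deadline $D$. Round $i$ *succeeds* if $A_{S_i}(z;\phi)\le D$. Let $I$ be the first successful round, with $I=\infty$ if there is none. Our goal is to compare
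$$U=\mathbb P(I<\infty)\qquad\text{and}\qquad w_0=\mathbb P\big(A_N(z;\phi)\le D\big).$$

**Backward exploration.** We reveal $\phi$ by running Dijkstra's algorithm towards $z$. Start with $X=\{z\}$ and $\tau(z)=D$. A *candidate* is an unrevealed arc $a$ from some $u\notin X$ to some $y\in X$, and its deadline is $\tau(y)-\ell_a$. Each step reveals the candidate with the largest deadline $\theta$, with ties broken in a fixed order. If this arc is live, $u$ joins $X$ with $\tau(u)=\theta$. When no candidate remains, we stop and set $\theta=-\infty$.

A *record* $h$ lists the arcs revealed so far and their states. It determines $X$, $\tau$, $\theta$, the next arc $a$ and its probability $p$. We write $h0$ and $h1$ for its extensions in which $a$ is dead and live, and $h_n$ for the record after $n$ steps. Given $h$, the realization has the product law $\mathbb P_h$ in which the recorded arcs are fixed. The usual invariant of Dijkstra's algorithm says that every $\phi$ consistent with $h$ satisfies
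$$D-d_\phi(y,z)=\tau(y)\ge\theta\quad(y\in X),\qquad\quad D-d_\phi(y,z)\le\theta\quad(y\notin X).\tag{1}$$
Moreover, the recorded live arcs contain a shortest path from each $y\in X$ to $z$. In sums over steps $n$, all quantities are evaluated at $h_n$.

**Near misses.** If the tail of $a$ is active by time $\theta$ and $a$ is live, then $z$ is reached in time. The next definition describes the case where the policy sees this chance fail and succeeds afterwards.

**Definition 3.** The *near-miss probability* of a record $h$ is
$$\alpha(h)=\mathbb P_{h0}\big(I<\infty,\ t_I\le\theta,\ a\in Q_I\big).$$

**Lemma 1.** $\displaystyle \mathbb E\sum_n p(1-p)\,\alpha^2\le 4U\ln(r+1)$.

*Proof.* Fix $h$, and let $B$ be the event $\{I<\infty,\ t_I\le\theta\}$. We first check that switching $a$ from dead to live preserves $B$. If $a\notin Q_I$, then rounds $1,\dots,I$ are unchanged and round $I$ still succeeds. Otherwise, let $j\le I$ be the first round with $a\in Q_j$. The rounds before $j$ are unchanged, and they activate the tail of $a$ by time $t_j\le\theta$. One of them succeeds once $a$ is live.

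Consider the pairs $(i,\psi)$ where $\psi$ is a possible value of $\psi_i$ given $h$, with $t_i\le\theta$ and $a\notin Q_i$. For such a pair, put
$$\mu=\mathbb P_h(\psi_i=\psi),\qquad q^j=\mathbb P_{hj}(I=i\mid\psi_i=\psi)\quad(j=0,1).$$
The event $\psi_i=\psi$ does not depend on $a$. When $a$ is live, $B$ and $a\in Q_I$ cannot both hold, because a round before $I$ would succeed. Summing over the pairs gives
$$\mathbb P_{h1}(B)=\sum\mu q^1,\qquad \mathbb P_{h0}(B)=\alpha+\sum\mu q^0 .$$
Hence $\alpha\le\sum\mu\,(q^1-q^0)_+$. Since $\sum\mu q^1\le1$ and $\sum\mu\le r$, the Cauchy–Schwarz inequality yields
$$\alpha^2\le 2\sum\mu\,\frac{(q^1-q^0)_+^2}{q^1+1/r}.\tag{2}$$

Now define, for $q\in[0,1]$,
$$\eta(q)=\int_0^q\ln\frac{1+1/r}{y+1/r}\,dy .$$
Then $0\le\eta(q)\le q\ln(r+1)$ and $\eta''(q)=-1/(q+1/r)$. Let $q_{i,n}=\mathbb P(I=i\mid\psi_i,h_n)$, which is zero if round $i$ does not occur. For each $i$ this is a martingale in $n$, so $\eta(q_{i,n})$ is a supermartingale.

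For each pair above, the conditional expected decrease of $\eta(q_{i,n})$ at $h$ is at least
$$\frac{p(1-p)}2\cdot\frac{(q^1-q^0)_+^2}{q^1+1/r}.$$
By (2), the expected decrease of $\sum_i\eta(q_{i,n})$ given $h$ is at least $p(1-p)\alpha^2/4$. This sum is nonnegative, and its initial expectation is at most $U\ln(r+1)$. ∎

**The race.** We next compare each round with a copy of $N$ that shares only the recorded arcs with the true realization.

**Definition 4.** A *rival at $h$* is a pair $(N,\phi')$, where $\phi'$ is drawn from $\mathbb P_h$ independently of $N$. It *wins* if $A_N(z;\phi')\le D$. Let $w(h)$ be the probability that it wins, and let $\beta(h)=w(h1)-w(h0)\ge0$.

The sequence $w(h_n)$ is a martingale that starts at $w_0$.

**Definition 5.** Fix $\psi_i$. A *route* of round $i$ in $\phi$ is a live path that leaves a seed of $S_i$ at time $t_i$, uses no arc of $Q_i$, and reaches $z$ by time $D$. A rival is *beaten* if it does not win and some route reaches each of its own nodes $y$ strictly before time $A_N(y;\phi')$. Let $\rho_i(\phi,h)$ be the probability, over the rival only, that a rival at $h$ is beaten.

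A round that does not occur has no route. For fixed $\psi_i$, the function $\rho_i(\phi,h)$ is nondecreasing in the set of live arcs of $\phi$, and it does not depend on the states in $\phi$ of the arcs in $Q_i$.

The next three lemmas describe $\rho_i$ at the start of the exploration, at its end, and during one step.

**Lemma 2.** $\displaystyle\sum_i\mathbb E\,\rho_i(\phi,\emptyset)\le w_0$.

*Proof.* Take independent realizations $\phi'$ and $\phi''$. For a seed $s$, let $C_s$ be the event that some path from $s$ is live in $\phi''$, reaches $z$ by time $D$, and reaches each of its nodes $y$ strictly before $A_{N\setminus s}(y;\phi')$. Routes use only arcs outside $Q_i$, which keep their original law given $\psi_i$. A union bound therefore gives
$$\sum_i\mathbb E\,\rho_i(\phi,\emptyset)\le\mathbb E\sum_i\sum_{s\in S_i}\mathbb P(C_s)=\sum_s x_s\,\mathbb P(C_s).$$

Fix $s$ and $N\setminus s$. We build a third realization $\hat\phi$ by running the cascade of $N\cup\{s\}$ forwards in time. When a node becomes active, colour it *red* if its activation time is attained by a seed of $N\setminus s$ at that node, or by a live arc from a red node. Otherwise colour it *blue*. Red nodes take their outgoing arcs from $\phi'$, and all other nodes take theirs from $\phi''$. Lengths are positive, so the colour of a node is decided before its outgoing arcs are examined. Thus $\hat\phi$ has the original product law, whatever $N\setminus s$ is.

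A red node $y$ is activated no earlier than $A_{N\setminus s}(y;\phi')$. Suppose that $C_s$ holds. By induction along its path, each node $y$ of the path is activated before $A_{N\setminus s}(y;\phi')$, so it is blue and the next arc is live in $\hat\phi$. Hence $z$ is blue and is active by time $D$.

If $A_{N\setminus s}(z;\hat\phi)\le A_{\{s\}}(z;\hat\phi)$, then a shortest path from $N\setminus s$ to $z$ attains the activation time of each of its nodes. All these nodes, including $z$, would then be red. It follows that
$$\mathbb P(C_s)\le\mathbb P\big(A_{\{s\}}(z;\phi)\le D,\ \ A_{\{s\}}(z;\phi)<A_{N\setminus s}(z;\phi)\big).$$
Multiplied by $x_s$, the right side is the probability that $s$ belongs to $N$ and reaches $z$ in time, strictly before every other seed of $N$. These events are disjoint for different $s$, and each implies $A_N(z;\phi)\le D$. ∎

**Lemma 3.** Suppose that $I=i$, and that $h$ is a record of the exploration of $\phi$ with $\theta<t_i$. Then round $i$ has a route, and $\rho_i(\phi,h)=1-w(h)$.

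*Proof.* Some seed $(v,t_i)\in S_i$ satisfies $D-d_\phi(v,z)\ge t_i>\theta$. By (1), $v\in X$, so the recorded live arcs contain a path from $v$ that reaches $z$ in time. If this path used an arc of $Q_i$, earlier seeds would activate its tail by time $t_i$, and an earlier round would succeed. So the path is a route.

The path is also live for every rival at $h$. A rival that reaches one of its nodes no later than the route does must therefore win. Every rival that does not win is beaten. ∎

**Lemma 4.** Fix $\psi_i$ and a record $h$ with next arc $a$. For $\phi$ consistent with $h$, let $b(\phi)=\rho_i(\phi,h0)-\rho_i(\phi,h1)$. Then $0\le b(\phi)\le\beta(h)$, and $b$ is nondecreasing in the set of live arcs of $\phi$. Moreover,
$$\rho_i(\phi,h0)=\rho_i(\phi,h)+p\,b(\phi),\qquad \rho_i(\phi,h1)=\rho_i(\phi,h)-(1-p)\,b(\phi).$$

*Proof.* The two identities follow from $\rho_i(\phi,h)=(1-p)\rho_i(\phi,h0)+p\,\rho_i(\phi,h1)$. Let $a$ go from $u$ to $y$. Couple a rival at $h0$ and a rival at $h1$ so that they differ only in $a$. They reach $u$ at the same time.

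Suppose that this time exceeds $\theta$. Any path of the second rival through $a$ reaches $y$ after time $\tau(y)\ge\theta$. Let $y'$ be $y$ or a later node of this path. If $y'\in X$, the path reaches $y'$ after time $\tau(y')$, by (1) and the triangle inequality in the rival's realization. If $y'\notin X$, it reaches $y'$ after time $\theta$.

In both cases, (1) shows that the path reaches $y'$ after time $D-d_\phi(y',z)$. This is the latest time at which a route can visit $y'$, and it equals $D$ for $y'=z$. So the two rivals win together and are beaten together.

If instead the rivals reach $u$ by time $\theta$, the second one wins and is not beaten. Therefore
$$b(\phi)=\mathbb P(\text{the first rival reaches }u\text{ by time }\theta\text{ and is beaten}),$$
$$\beta(h)=\mathbb P(\text{the first rival reaches }u\text{ by time }\theta\text{ and does not win}).$$
The bounds on $b$ and its monotonicity follow. ∎

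Finally, we bound the fluctuations of $w$ while it is small.

**Lemma 5.** Let $M,\varepsilon>0$ with $M\varepsilon\ge2$, and put $m(\beta)=\min(\beta,M\beta^2)$. Let $\nu$ be the first $n$ at which $w(h_n)>\varepsilon$ or the exploration has ended. Then
$$\mathbb E\sum_{n<\nu}p(1-p)\,m(\beta)\le4M\varepsilon\,w_0 .$$

*Proof.* Let $H(y)=y^2$ for $y\le2\varepsilon$, and $H(y)=4\varepsilon y-4\varepsilon^2$ otherwise. This function is convex, and $0\le H(y)\le4\varepsilon y$ for $y\ge0$. For a record with $w(h)\le\varepsilon$, put
$$J=(1-p)H(w(h0))+pH(w(h1))-H(w(h)).$$
If $w(h1)\le2\varepsilon$, then $J=p(1-p)\beta^2$. Otherwise, subtracting the tangent to $H$ at $w(h)$ gives
$$J\ge p\int_\varepsilon^{w(h1)}\big(H'(y)-2\varepsilon\big)\,dy=p\big(2\varepsilon\,w(h1)-3\varepsilon^2\big)\ge\frac{p\,\varepsilon\,\beta}{2}.$$
In both cases $p(1-p)m(\beta)\le MJ$. By optional stopping, $\mathbb E\sum_{n<\nu}J\le\mathbb E\,H(w(h_\nu))\le4\varepsilon w_0$. ∎

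## 4 Guarantees for Fixed Schedules and for the Myopic Greedy Policy

**Myopic adaptive greedy policy.** Algorithm 1 is the policy of Salha et al., stated for any $k$ prescribed seeding times. Their setting is $k=T$ and $t_j=j$.

> **Algorithm 1.** Myopic adaptive greedy policy
>
> **Input:** $\mathcal G$, $f$, and times $t_1<\dots<t_k$. Start with $S=\emptyset$.
>
> For $j=1,\dots,k$:
> 1. Observe the cascade up to time $t_j$.
> 2. Choose $v$ maximizing the expectation of $f(S\cup\{(v,t_j)\},\phi)-f(S,\phi)$ given the observations.
> 3. Plant $(v,t_j)$ and add it to $S$.

### 4.1 Theoretical guarantees

Put $\Gamma_r=81\sqrt{\ln(r+2)}$. Our main result is the following.

**Theorem 1.** In a network with independent arcs, let $\pi$ be a real-time policy that always uses at most $r$ rounds, and let $N$ be its independent rounding. Then, for every node $z$ and every deadline $D$,
$$\mathbb P(\pi\text{ activates }z\text{ by time }D)\ \le\ \Gamma_r\;\mathbb P(N\text{ activates }z\text{ by time }D).$$

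*Proof.* We use the notation of Section 3, and set
$$L=\ln(r+2)>1,\qquad M=12L,\qquad\varepsilon=\frac1{6\sqrt L}.$$
Then $\varepsilon\le1/6$ and $M\varepsilon=2\sqrt L\ge2$. Let $m$ and $\nu$ be as in Lemma 5.

Lemma 2 bounds the $\rho_i$ at the start of the exploration, and Lemma 3 makes $\rho_I$ close to 1 at the end unless $w$ becomes large. To connect the two, we subtract from $\rho_i$ a *penalty* $\xi_{i,n}$ that absorbs its upward drift. It starts at zero and changes only when the revealed arc $a$ is dead. It then increases by $p\beta$ if $a\in Q_i$, and by $p\,m(\beta)$ if $a\notin Q_i$. Define
$$\Psi(y)=\frac1M\ln\big(1+e^{My}\big),\qquad Z_{i,n}=\mathbf 1[\text{round }i\text{ has a route}]\;\Psi\Big(\rho_i(\phi,h_n)-\frac13-\xi_{i,n}\Big).$$
The function $\Psi$ is positive and convex, with $\Psi(y)\ge y$, $0<\Psi'\le1$ and $0\le(\ln\Psi')'\le M$.

**Proof that $\mathbb E[Z_{i,n+1}-Z_{i,n}\mid\psi_i,h_n]\le0$.** Suppose first that $a\in Q_i$. By Lemma 4, $\rho_i$ does not increase if $a$ is live, and it increases by at most $p\beta$ if $a$ is dead. The penalty covers this increase.

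Suppose now that $a\notin Q_i$. Condition also on all arcs other than $a$, so that $a$ is live with probability $p$. Let $\phi^0$ and $\phi^1$ be the two possible realizations. If $\phi^0$ has no route, then $Z_i$ stays zero when $a$ is dead, and does not increase when $a$ is live. So assume that both realizations have a route, and put
$$y_j=\rho_i(\phi^j,h_n)-\tfrac13-\xi_{i,n},\qquad b_j=b(\phi^j).$$
Monotonicity and Lemma 4 give $y_0\le y_1$ and $0\le b_0\le b_1\le\beta$. We must show that
$$(1-p)\Big[\Psi\big(y_0+pb_0-p\,m(\beta)\big)-\Psi(y_0)\Big]\le p\Big[\Psi(y_1)-\Psi\big(y_1-(1-p)b_1\big)\Big].\tag{3}$$

This is clear if $b_0\le m(\beta)$. Otherwise $m(\beta)=M\beta^2\ge Mb_0^2$. Put $\lambda=Mb_0$. The bound on $(\ln\Psi')'$ shows that the left side of (3) is at most
$$(1-p)\,\frac{\Psi'(y_0)}M\Big(e^{p(\lambda-\lambda^2)}-1\Big).$$
By convexity, replacing $(y_1,b_1)$ with $(y_0,b_0)$ does not increase the right side. The right side is therefore at least
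$$p\,\frac{\Psi'(y_0)}M\Big(1-e^{-(1-p)\lambda}\Big)\ \ge\ p(1-p)\,\frac{\Psi'(y_0)}M\big(1-e^{-\lambda}\big).$$
The function $\ln(2-e^{-\lambda})$ has value 0 and slope 1 at zero, and its second derivative is at least $-2$ for $\lambda\ge0$. It is thus at least $\lambda-\lambda^2$. Consequently
$$e^{p(\lambda-\lambda^2)}\le(2-e^{-\lambda})^p\le1+p(1-e^{-\lambda}),$$
which proves (3).

**Bounding the final potentials.** Stop $Z_{i,n}$ and $\xi_{i,n}$ at the first $n$ with $\theta<t_i$ or $w(h_n)>\varepsilon$, and call the stopped values $Z_i^*$ and $\xi_i^*$. Whether we have stopped by step $n$ is determined by $\psi_i$ and $h_n$, so $\mathbb E Z_i^*\le\mathbb E Z_{i,0}$.

For $\rho\ge0$ we have $\Psi(\rho-\frac13)\le\rho+e^{-M/3}/M$. Each round has a route with probability at most $U$. Lemma 2 now gives
$$\sum_i\mathbb E Z_i^*\le w_0+\frac{r\,e^{-M/3}}M\,U.\tag{4}$$

**Bounding the penalty of the successful round.** On the event $I<\infty$,
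$$\xi_I^*\le\sum_{n<\nu}\mathbf 1[a\text{ is dead}]\;p\,\Big(\beta\,\mathbf 1[t_I\le\theta,\ a\in Q_I]+m(\beta)\Big).$$
Taking the expectation of each term given $h_n$, we obtain
$$\mathbb E\big[\xi_I^*;\,I<\infty\big]\le\mathbb E\sum_{n<\nu}p(1-p)\big(\alpha\beta+m(\beta)\big).$$
Both $\alpha\beta\le\beta$ and $\alpha\beta\le\alpha^2/(4M)+M\beta^2$ hold, so $\alpha\beta\le\alpha^2/(4M)+m(\beta)$. Lemmas 1 and 5 yield
$$\mathbb E\big[\xi_I^*;\,I<\infty\big]\le\frac LM\,U+8M\varepsilon\,w_0.\tag{5}$$

**Combining the bounds.** Suppose that $I<\infty$, that $w(h_n)$ never exceeds $\varepsilon$, and that $\xi_I^*\le1/3$. Then round $I$ is stopped because $\theta<t_I$, and Lemma 3 gives
$$Z_I^*\ge1-\varepsilon-\tfrac23\ge\tfrac16 .$$
The nonnegative martingale $w(h_n)$ exceeds $\varepsilon$ with probability at most $w_0/\varepsilon$. Applying Markov's inequality to (4) and (5), we find
$$U\le\frac{w_0}\varepsilon+6\Big(w_0+\frac{r\,e^{-M/3}}M\,U\Big)+3\Big(\frac LM\,U+8M\varepsilon\,w_0\Big).$$
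The coefficient of $w_0$ on the right is $6+54\sqrt L\le60\sqrt L$. The coefficient of $U$ is at most
$$\frac r{2(r+2)^4}+\frac14\le\frac1{162}+\frac14 .$$
Rearranging gives $U\le81\sqrt L\,w_0$. ∎

The same schedule $N$ serves every node and every deadline. We can therefore add up these inequalities.

**Theorem 2.** Consider a network with independent arcs and a time-critical utility $f$.

i) Let $\mathcal M$ be a matroid on the seeds. Let $\pi$ be a real-time policy with at most $r$ rounds whose seeds always form an independent set of $\mathcal M$. Then some fixed schedule $S$, independent in $\mathcal M$, satisfies $f_{avg}(S)\ge f_{avg}(\pi)/\Gamma_r$.

ii) Let $\pi^*$ be the best real-time policy that plants one seed at each of $k$ prescribed times. The policy $\pi^g$ of Algorithm 1 satisfies
$$f_{avg}(\pi^g)\ge\frac{f_{avg}(\pi^*)}{2\,\Gamma_k}.$$

*Proof.* i) Summing Theorem 1 with weights $c_{z,D}$ gives $\mathbb E f_{avg}(N)\ge f_{avg}(\pi)/\Gamma_r$. The vector $x$ is an average of independent sets, so it lies in the matroid polytope. For any such vector and any monotone submodular function, some independent set is worth at least the expected value of the independent rounding (Calinescu et al., 2011).

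ii) One seed per prescribed time is a partition matroid. By i), some fixed schedule $O=\{o_1,\dots,o_k\}$, with $o_j$ planted at time $t_j$, has value at least $f_{avg}(\pi^*)/\Gamma_k$. We compare $\pi^g$ with $O$ as in Fisher et al. (1978). Let $G_j$ consist of the first $j$ greedy seeds. For every $\phi$, monotonicity and submodularity give
$$f(O,\phi)\le f(G_k,\phi)+\sum_{j=1}^k\big[f(G_{j-1}\cup\{o_j\},\phi)-f(G_{j-1},\phi)\big].\tag{6}$$
The greedy policy could have chosen $o_j$, so the $j$-th bracket has expectation at most that of the $j$-th greedy gain. Thus $f_{avg}(O)\le2f_{avg}(\pi^g)$. ∎

For the cumulative and deadline utilities, every nonempty schedule has value between 1 and $|\mathcal V|T$, so values can be estimated by sampling. For any $\delta>0$, the algorithm of Calinescu et al. then finds a schedule within $1-1/e-\delta$ of the best fixed one, in time polynomial in the network size, $T$ and $1/\delta$.

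**Corollary 1.** In the standard IC model on any directed graph with a budget of $k$ seeds, the adaptivity gap is at most $\Gamma_k$ in each of the following settings:

- the deadline problem of Tong et al. (2020), where the policy also chooses when to seed;
- the final spread under full-adoption feedback.

*Proof.* A policy with $k$ seeds has at most $k$ rounds, and moving all seeds of a fixed schedule to time 1 does not reduce its value. Theorem 2 i) gives the first claim. For the second, space the seeding times $|\mathcal V|$ steps apart and take a deadline after all cascades have ended. A full-adoption policy is then a real-time policy. ∎

### 4.2 Model hypotheses

Theorem 1 assumes that the policy cannot see ahead of the cascade and that the arcs are independent. Neither assumption can be dropped.

**Lemma 6.** Already for $r=2$, no finite factor is valid in Theorem 1 if either

i) the policy also sees the arcs leaving the nodes that will become active one step later, or

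ii) the arcs may be correlated.

*Proof.* Take nodes $v_1,\dots,v_n$, each with an arc to $z$ of length 1 and probability $1/n$. Add a node $o$, and let $D=3$.

For i), join $o$ to every $v_j$ by an arc of length 2 and probability 1. For ii), give $o$ arcs of length 1 to $n$ new nodes, the $j$-th of which is live exactly when the arc from $v_j$ to $z$ is live.

In both cases the policy plants $(o,1)$, which cannot reach $z$ in time. At time 2 it knows which arcs into $z$ are live, and it seeds the tail of one of them if there is any. It succeeds with probability $1-(1-1/n)^n\ge1-1/e$. Its independent rounding succeeds with probability at most $\sum_jx_{(v_j,2)}/n\le1/n$. ∎

**Attempts without decay.** In the modified IC model, past failures say nothing about future attempts, and an elementary argument suffices for the greedy policy. This also holds if active nodes are deactivated independently at each step. The resulting ratio differs from the $1-1/e$ stated in Theorem 1 of Salha et al. Their proof invokes a bound for a cardinality constraint, whereas one seed per step is a partition constraint.

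**Lemma 7.** Consider the modified IC model with myopic feedback, cumulative utility and one seed per step, with or without independent deactivations. The worst-case ratio of the greedy policy to the optimal policy is exactly $1/2$.

*Proof.* Use the layered graph of Salha et al., which has a copy $v_t$ of each node for each time and independent arcs between consecutive layers. Run both policies on the same layered realization. The optimal seed $o_t$ is determined by private randomness and the arcs entering layers up to $t$. Given these, the expected gain of any seed at time $t$ over $G_{t-1}$ depends only on the greedy policy's active set at time $t$. The greedy choice maximizes this gain. Taking expectations in (6), with $O$ the random set of optimal seeds, gives the ratio $1/2$.

For tightness, fix $T\ge3$, set all probabilities to 1, and allow no deactivation. A node $u$ points to $\lceil n^2/(T-2)\rceil$ leaves. A node $v$ starts $n$ otherwise disjoint paths of $T-2$ arcs, and the end of each path points to $n$ leaves of its own.

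As $n\to\infty$, the seed $(u,1)$ is worth $n^2\frac{T-1}{T-2}+O(1)$ and the seed $(v,1)$ is worth $n^2+O(n)$. Seeding $v$ later, or seeding any node other than $u$ and $v$, is worth $O(n)$. The greedy policy therefore starts with $u$ and obtains $n^2\frac{T-1}{T-2}+O(n)$ in total. Planting $(v,1)$ and then $(u,2)$ yields at least $2n^2$. The limiting ratio is at most $\frac{T-1}{2(T-2)}$, which equals $5/8<1-1/e$ for $T=6$ and tends to $1/2$ as $T$ grows. ∎

## 5 Conclusions

For cascades with independent attempts, watching the diffusion in real time improves a time-critical campaign with $k$ seeds by a factor of at most $O(\sqrt{\log k})$. The bound holds for each node and each exact deadline. It gives the myopic greedy policy a guarantee under the standard IC model and under decaying probabilities, without adaptive submodularity.

The main question left open here is whether the factor can be made constant for exact deadlines. The lower bound $(3+\sqrt5)/2$ of de Azevedo and Hennebelle applies, since our model contains full-adoption feedback. In our proof the logarithm enters twice: through the entropy of the successful round in Lemma 1, and through the sum over rounds in (4). A constant bound by this method would have to remove both.
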